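# The Exact Step Size Range of the Primal-Dual Douglas-Rachford Method with an Adjoint Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the primal-dual Douglas-Rachford method with constant step size $\tau$ and relaxation parameter $\theta$, run with an operator $V^*$ in place of the adjoint $A^*$. For strongly convex $G$ and $F^*$ with $\gamma_G\gamma_{F^*}>\delta^2/4$ and $\|A-V\|\le\delta$, Naldi and Schneppe proved linear convergence on a range of step sizes that shrinks to zero at this threshold. We determine how far the range can be extended. The method converges on every problem of this class if and only if $\theta+\tau\delta<2$ and $\theta+\tau(\mu+\delta^2/(4\mu))\le2$, where $\mu=\min\{\gamma_G,\gamma_{F^*},\delta/2\}$, and the convergence is then linear. If the second inequality fails, the iterates grow exponentially on a quadratic problem with six real unknowns and arbitrarily small relative mismatch. For equal moduli and a norm bound on $A$ and $V$ of at least four times the modulus, we also determine the best worst-case rate up to an absolute constant.

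## 1 Motivation

Many variational models take the form $\min_{x\in X}F(Ax)+G(x)$, with real Hilbert spaces $X,Y$, a bounded linear operator $A:X\to Y$ and proper, convex, lower semicontinuous functions $F,G$. O'Connor and Vandenberghe [1] solve such problems by applying Douglas-Rachford splitting to the primal-dual optimality system. In tomography, the available backprojection is often an operator $V^*$ different from $A^*$. The system then becomes
$$
0\in\partial G(\hat x)+V^*\hat y,\qquad 0\in\partial F^*(\hat y)-A\hat x, \tag{1}
$$
and the method, with $\tau,\theta>0$, reads
$$
\begin{aligned}
x^{k+1}&=\operatorname{prox}_{\tau G}(p^k),\qquad y^{k+1}=\operatorname{prox}_{\tau F^*}(q^k),\\
\begin{bmatrix}v^{k+1}\\ w^{k+1}\end{bmatrix}&=\begin{bmatrix}I&\tau V^*\\-\tau A&I\end{bmatrix}^{-1}\begin{bmatrix}2x^{k+1}-p^k\\2y^{k+1}-q^k\end{bmatrix},\\
p^{k+1}&=p^k+\theta(v^{k+1}-x^{k+1}),\qquad q^{k+1}=q^k+\theta(w^{k+1}-y^{k+1}).
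\end{aligned}\tag{2}
$$

For $\gamma_G,\gamma_{F^*},\delta>0$, let $\mathcal P(\gamma_G,\gamma_{F^*},\delta)$ be the class of all problems, on arbitrary Hilbert spaces, in which $G$ is $\gamma_G$-strongly convex, $F^*$ is $\gamma_{F^*}$-strongly convex and $\|A-V\|\le\delta$. We call $(\tau,\theta)$ *admissible* if, for every problem in the class, (2) is well defined and $(p^k,q^k)$ converges weakly from every starting point.

Naldi and Schneppe [2] showed that (1) has a unique solution if
$$
\gamma_G\gamma_{F^*}>\tfrac14\delta^2. \tag{3}
$$
They also proved linear convergence [2, Sec. 4.2]. After elimination of the auxiliary constants, their conditions are
$$
\Big(\frac1{\gamma_G}+\frac{2\tau}{2-\theta}\Big)\Big(\frac1{\gamma_{F^*}}+\frac{2\tau}{2-\theta}\Big)<\frac4{\delta^2},\qquad \theta<2,\qquad \tau\delta<1. \tag{4}
$$
These force $\tau\to0$ as (3) approaches equality. A scalar problem suggests that this may be unnecessary.

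**Example 1.1.** Let $X=Y=\mathbb R$, $G=F^*=\frac12|\cdot|^2$, $A=-V=0.99$ and $\theta=1$. Then (4) requires $\tau<1/198$. However, the iteration matrix has the eigenvalues $\frac{1\pm0.99\tau^2}{(1+\tau)(1\pm0.99\tau)}$, and both lie in $(0,1)$ for $\tau=1/2$.

We prove that $(\tau,\theta)$ is admissible if and only if (3) holds and
$$
\theta+\tau\delta<2,\qquad \theta+\tau m\le2,\qquad\text{where}\quad m:=\mu+\frac{\delta^2}{4\mu},\quad \mu:=\min\Big\{\gamma_G,\gamma_{F^*},\frac\delta2\Big\}. \tag{5}
$$

Adjoint mismatches in other splitting methods are analyzed in [3, 4, 5]. Douglas-Rachford splitting with one nonmonotone operator is treated in [6, 7, 8] by means of monotonicity-type inequalities. For equal moduli, we show that no argument valid for general strongly monotone operators can improve the first inequality in (4), apart from the case of equality.

Besides [2], the closest result is that of Nilsson, Åkerman and Giselsson [9, Th. 3.3]. They find the exact range of Douglas-Rachford splitting with two different step sizes when the first operator is a subdifferential and the second is monotone. If $\min\{\gamma_G,\gamma_{F^*}\}\ge\delta/2$, moving $\frac\delta2I$ from one operator to the other turns (2) into their method with step sizes $\tau/(1\pm\tau\delta/2)$ and relaxation $\theta/(1+\tau\delta/2)$. Their theorem then gives weak convergence for $\theta+\tau\delta<2$, so in that case our convergence result adds only the linear rate.

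Our main contribution is the case $\min\{\gamma_G,\gamma_{F^*}\}<\delta/2$, where this reduction is unavailable. It contains the tomography experiment of [2], and it always occurs near the threshold (3) when the moduli differ. Here we exploit the off-diagonal form of the linear operator with tools from robust control. These are the multipliers of Zames and Falb [10, 11], a frequency-dependent scaling in the spirit of Doyle [12], and the homotopy argument of Megretski and Rantzer [13]. Such tools were applied to optimization algorithms in [14, 15].

Section 2 normalizes the problem and collects basic estimates. Section 3 constructs the divergent instances, and Section 4 proves convergence under (3) and (5). Section 5 draws consequences for the choice of parameters and for the rate, and Section 6 concludes.

**Notation.** Multiplying $G,F^*,A,V$ by $\tau$ reduces (2) to step size one and multiplies $\gamma_G,\gamma_{F^*},\delta,m$ by $\tau$. We therefore take $\tau=1$ in all proofs and auxiliary statements. We write $f_1=G$, $f_2=F^*$, $\gamma_1=\gamma_G$, $\gamma_2=\gamma_{F^*}$ and
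$$
\rho=\delta/2,\qquad h=\theta/2,\qquad\kappa=1-h,\qquad\sigma=1+\kappa .
$$
Replacing $(X,Y,G,F^*,A,V)$ by $(Y,X,F^*,G,-V^*,-A^*)$ only exchanges the two blocks of (2), so we may assume $\gamma_1\le\gamma_2$. On $X\times Y$ we set $J=(\operatorname{prox}_{f_1},\operatorname{prox}_{f_2})$ and $\mathcal B(v_1,v_2)=(V^*v_2,-Av_1)$. With $z^k=(p^k,q^k)$, the iteration is $z^{k+1}=Tz^k$, where
$$
u=Jz,\qquad v=(I+\mathcal B)^{-1}(2u-z),\qquad d=v-u,\qquad Tz=z+\theta d. \tag{6}
$$
The letter $L$ denotes a bound on $\|A\|$ and $\|V\|$, and hence on $\|\mathcal B\|$. Constants named $C$ or $K$ depend only on $\gamma_1,\gamma_2,\rho,\theta,L$.

## 2 Fixed Point Properties

### 2.1 Existence and Normalization

For all $\mu_1,\mu_2>0$ with $\mu_1\mu_2\ge\rho^2$ we have
$$
\langle\mathcal Bv,v\rangle=-\langle(A-V)v_1,v_2\rangle\ge-2\rho\|v_1\|\|v_2\|\ge-\mu_1\|v_1\|^2-\mu_2\|v_2\|^2. \tag{7}
$$
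If $\rho<1$, the Lax-Milgram lemma therefore shows that $I+\mathcal B$ is invertible with $\|(I+\mathcal B)^{-1}\|\le(1-\rho)^{-1}$.

By (6), the fixed points of $T$ are the points $\hat z=\hat u-\mathcal B\hat u$, where $\hat u=(\hat x,\hat y)$ solves (1). Under (3) there is exactly one such $\hat u$ [2, Th. 2.3]. A rescaled form of [2, Ex. 2.4] shows that (3) is needed.

**Example 2.1.** Suppose $\gamma_1\gamma_2\le\rho^2$. On $X=Y=\mathbb R$ take $f_1(x)=\frac{\gamma_1}2x^2$, $f_2(y)=\frac{\gamma_2}2y^2+y$ and $A=-V=\sqrt{\gamma_1\gamma_2}$. Then (1) has no solution. Hence $T$ is either undefined or a continuous map without fixed points, and no parameters are admissible.

Under (3), we may replace $f_1$ and $f_2$ by
$$
f_1(\hat x+\cdot)-f_1(\hat x)+\langle V^*\hat y,\cdot\rangle,\qquad f_2(\hat y+\cdot)-f_2(\hat y)-\langle A\hat x,\cdot\rangle .
$$
This replaces $z^k$ by $z^k-\hat z$. We call the resulting problem *normalized*. It satisfies $f_i(0)=0$, $0\in\partial f_i(0)$ and $f_i\ge\frac{\gamma_i}2\|\cdot\|^2$. In particular $J0=0$ and $T0=0$, and this remains true if $V$ is changed afterwards.

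### 2.2 Error Estimates

**Lemma 2.2.** *Let (3) hold, let $\rho<1$, and let the problem be normalized. With the notation (6),*
$$
\|Tz\|^2-\|z\|^2=-2\theta\big(\langle z-u,u\rangle+\langle\mathcal Bv,v\rangle+\kappa\|d\|^2\big), \tag{8}
$$
$$
\|z\|\le(1+L)(\|u\|+\|d\|)\le C\|Tz-z\|. \tag{9}
$$

*Proof.* From $\mathcal Bv=u-z-d$ and $v=u+d$ we get $\langle z,d\rangle=-\langle z-u,u\rangle-\langle\mathcal Bv,v\rangle-\|d\|^2$. Expanding $\|z+\theta d\|^2$ gives (8).

Next, $z=(I-\mathcal B)u-(I+\mathcal B)d$, which gives the first inequality in (9). Strong convexity yields $\langle z_i-u_i,u_i\rangle\ge\gamma_i\|u_i\|^2$. Let $\eta>0$ be the smallest eigenvalue of $\left(\begin{smallmatrix}\gamma_1&-\rho\\-\rho&\gamma_2\end{smallmatrix}\right)$. By (7),
$$
\eta\|u\|^2\le\langle z-u+\mathcal Bu,u\rangle=-\langle(I+\mathcal B)d,u\rangle .
$$
Thus $\|u\|\le(1+L)\|d\|/\eta$, and the second inequality follows. ∎

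## 3 Divergent Instances

We regard $\mathbb C^n$ as a real Hilbert space with the inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. In our examples $J$ is diagonal with entries $1/(1+a_j)$. A real $a_j>0$ corresponds to the function $\frac{a_j}2|\cdot|^2$, and $a_j=\infty$ corresponds to the indicator function of $\{0\}$. We define
$$
H_a(\zeta)=\frac{1+a\zeta}{a+\zeta},\qquad H_\infty(\zeta)=\zeta .
$$

**Lemma 3.1.** *Let $J=\operatorname{diag}(1/(1+a_j))$ with $\operatorname{Re}a_j>0$ or $a_j=\infty$, and let $I+\mathcal B$ be an invertible matrix. Suppose that $\zeta\ne1$, that $\zeta\ne-a_j$ for all $j$, and that some $v\neq0$ satisfies*
$$
\mathcal Bv+\operatorname{diag}(H_{a_j}(\zeta))\,v=0. \tag{10}
$$
*Then $\lambda=1+\theta/(\zeta-1)$ is an eigenvalue of $T$. Moreover, $|\lambda|>1$ if and only if $\operatorname{Re}\zeta>\kappa$.*

*Proof.* Put $u_j=\frac{\zeta-1}{a_j+\zeta}v_j$, which means $u_j=0$ if $a_j=\infty$. Set $d=v-u$ and $z=(\zeta-1)d$. Then $z\ne0$, $u=Jz$ and $2u_j-z_j-v_j=-H_{a_j}(\zeta)v_j=(\mathcal Bv)_j$. Hence (6) holds and $Tz=z+\theta d=\lambda z$. Finally, $|\zeta-1+\theta|>|\zeta-1|$ is equivalent to $\operatorname{Re}\zeta>1-\theta/2$. ∎

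The extremal example divides the mismatch between two channels. A weak channel receives a sign error, and a strong channel receives a small phase error.

**Theorem 3.2.** *Let (3) hold and let $\theta+\tau m>2$. Then $\mathcal P(\gamma_G,\gamma_{F^*},\delta)$ contains a problem with finite quadratic $G,F^*$ and $\dim X+\dim Y=6$ on which (2) is well defined and $\|x^k\|,\|y^k\|$ both grow exponentially from a suitable starting point. The ratio $\|A-V\|/\|A\|$ can be made arbitrarily small.*

*Proof.* The assumption reads $m/2>\kappa$. Recall that $\mu=\min\{\gamma_1,\rho\}$. For $\ell>0$ put $\rho_0=\sqrt{\rho^2-\mu^2}$ and $\beta=\mu+i\ell$. On $X=\mathbb C^2$ and $Y=\mathbb C$ define
$$
Ax=\rho_0x_1+\beta x_2,\qquad Vx=-\rho_0x_1-\bar\beta x_2 .
$$
Then $(A-V)x=2\rho_0x_1+2\mu x_2$, so $\|A-V\|=2\rho$, while $\|A\|\ge\ell$. The determinant of $I+\mathcal B$ is $1-\rho_0^2-\beta^2$. It is nonzero because its imaginary part is $-2\mu\ell$.

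First take $(a_1,a_2,a_3)=(\gamma_1,\infty,\infty)$. The vector $v=(\rho_0/H_{\gamma_1}(\zeta),\,\beta/\zeta,\,1)$ satisfies (10) if $\zeta-\beta^2/\zeta=\rho_0^2/H_{\gamma_1}(\zeta)$. With $\zeta=\beta+w$, this equation is
$$
\frac{w(2\beta+w)}{\beta+w}-\rho_0^2\,\frac{\gamma_1+\beta+w}{1+\gamma_1(\beta+w)}=0 .
$$
On any fixed disc, the left-hand side is holomorphic in $w$ for large $\ell$ and converges uniformly to $2w-\rho_0^2/\gamma_1$ as $\ell\to\infty$. By Hurwitz's theorem it has a zero $w_\ell\to\rho_0^2/(2\gamma_1)$. Consequently,
$$
\operatorname{Im}\zeta\to\infty,\qquad\operatorname{Re}\zeta\to\mu+\frac{\rho^2-\mu^2}{2\gamma_1}=\frac m2>\kappa .
$$
For large $\ell$, Lemma 3.1 thus gives a nonreal eigenvalue of $T$ outside the closed unit disc.

Fix such an $\ell$. By continuity of eigenvalues, such an eigenvalue $\lambda$ persists when $a_2=a_3=\Lambda$ with a large finite $\Lambda\ge\gamma_2$. This corresponds to
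$$
G(x)=\tfrac{\gamma_1}2|x_1|^2+\tfrac\Lambda2|x_2|^2,\qquad F^*(y)=\tfrac\Lambda2|y|^2 .
$$
Let $z^0=(p,q)$ be an eigenvector. If $q=0$, then the $Y$-components of $u$ and $d$ in (6) vanish, and so does that of $v$. This gives $\lambda p=p+\theta(\operatorname{prox}_Gp-p)$, which is impossible since $\operatorname{prox}_G$ is a real diagonal matrix and $\lambda$ is not real. In the same way, $p\ne0$. Both proximal maps are invertible, so $\|x^k\|$ and $\|y^k\|$ are positive multiples of $|\lambda|^k$. ∎

Since $m\ge\delta$, only one way of violating (5) remains.

**Example 3.3.** Suppose $\theta+\delta=2$, that is, $1-\rho=h$. On $X=Y=\mathbb R$ let $f_1=f_2$ be the indicator function of $\{0\}$, and let $A=-V=\rho$. Then $T=I-\theta(I+\mathcal B)^{-1}$ and $\mathcal B(1,1)=-\rho(1,1)$. Hence $T(1,1)=-(1,1)$, and $(z^k)$ does not converge from this point.

The next example shows that, for equal moduli, (4) marks the limit of monotone operator theory.

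**Example 3.4.** Let $\gamma_1=\gamma_2=\gamma$ and $\theta<2$. Suppose the first inequality of (4) is strictly reversed, which means $\gamma\kappa/(\gamma+\kappa)<\rho$. Choose $\kappa'>\kappa$ with $\gamma\kappa'/(\gamma+\kappa')<\rho$. On $X=Y=\mathbb C$, replace both subdifferentials by multiplication with $a=\gamma(1+i\ell)$, which is $\gamma$-strongly monotone. Put $\zeta=\kappa'(1+i\ell)$, $A=H_a(\zeta)$ and $V^*=-H_a(\zeta)$. Then $v=(1,1)$ satisfies (10), and
$$
H_a(\zeta)=\frac{\gamma\kappa'(1+i\ell)}{\gamma+\kappa'}+\frac1{(\gamma+\kappa')(1+i\ell)} .
$$
For large $\ell$ we get $\|A-V\|=2\operatorname{Re}H_a(\zeta)<\delta$ and $\det(I+\mathcal B)=1-H_a(\zeta)^2\ne0$. By Lemma 3.1, the iteration has an unbounded orbit.

## 4 Linear Convergence

In Sections 4.1 and 4.2, (3) holds and the problem is normalized. We use auxiliary constants with
$$
0<\mu_1\le\gamma_1,\qquad0<\mu_2\le\gamma_2,\qquad\mu_1\mu_2\ge\rho^2. \tag{11}
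$$

### 4.1 A Lyapunov Function

As in [9], function values enter the Lyapunov function. Let $\psi_i=(f_i+\frac12\|\cdot\|^2)^*$ and
$$
W(z)=\|z\|^2-4\mu_1\psi_1(z_1)-4\mu_2\psi_2(z_2).
$$

**Lemma 4.1.** *Let (11) hold with $\mu_1,\mu_2<\kappa$. Then $\frac h\sigma\|z\|^2\le W(z)\le\|z\|^2$ and*
$$
W(Tz)\le W(z)-2\theta\sum_{i=1}^2\big[(\gamma_i-\mu_i)\|u_i\|^2+(\kappa-\mu_i)\|d_i\|^2\big].
$$

*Proof.* The normalization gives $0\le\psi_i\le\frac1{2(1+\gamma_i)}\|\cdot\|^2$. Since $1-\frac{2\mu_i}{1+\gamma_i}\ge\frac{1-\mu_i}{1+\mu_i}\ge\frac h\sigma$, the bounds on $W$ follow. By (7) and (8),
$$
\|Tz\|^2-\|z\|^2\le-2\theta\sum_i\big[\gamma_i\|u_i\|^2-\mu_i\|u_i+d_i\|^2+\kappa\|d_i\|^2\big].
$$
The cross terms on the right equal $4\theta\mu_i\langle u_i,d_i\rangle$. Because $u_i\in\partial\psi_i(z_i)$, they are at most $4\mu_i[\psi_i(z_i+\theta d_i)-\psi_i(z_i)]$. ∎

This proof uses only that $\mathcal B+\operatorname{diag}(\mu_1,\mu_2)$ is monotone, and that information does not lead further. Indeed, for $\mathcal B=-\operatorname{diag}(\mu_1,\mu_2)$, $J=0$ and $\mu_1\le\kappa\le\mu_2<1$, the map $T$ has the eigenvalue $1-\theta/(1-\mu_2)\le-1$. To reach (5), we must replace the maximum of $\mu_1$ and $\mu_2$ by their mean.

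### 4.2 An Estimate in the Frequency Domain

In this subsection we assume (11) and
$$
\mu_2>\kappa,\qquad\mu_1+\mu_2\le2\kappa. \tag{12}
$$
We put $\Delta=\mu_2-\kappa$, $\Gamma=\kappa-\mu_1$ and $\alpha=\sigma+\Delta$. Then
$$
0<\Delta\le\Gamma<\kappa<1,\qquad\rho^2\le\mu_1\mu_2<\kappa^2,\qquad\sigma+h=2,\qquad\sigma-h=2\kappa .
$$

For a sequence $z\in\ell^2(\mathbb Z)$ with values in a Hilbert space, $\|z\|_2$ is its norm and $\tilde z(\omega)=\sum_kz^ke^{-ik\omega}$ is its Fourier transform. The transform takes values in the complexification, whose inner product is linear in the first argument. The symbol $\int$ denotes the mean over $\omega\in(0,2\pi)$. We write
$$
\lambda=e^{i\omega},\qquad\xi=h\cot(\omega/2),\qquad s=i\xi,\qquad D=\sigma^2+\xi^2,
$$
so that $h+s=\theta/(1-\lambda)$.

A *multiplier* is a nonnegative linear combination of the bounded functions $1$ and $1/(t\pm s)$ with $t\ge h$. The following lemma is a special case of the Zames-Falb inequality [10, 11].

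**Lemma 4.2.** *Let $\phi\ge0$ be convex with $\phi(0)=0$, and let $u,g\in\ell^2(\mathbb Z)$ satisfy $g^k\in\partial\phi(u^k)$. Then $\int\operatorname{Re}[M\langle\tilde g,\tilde u\rangle]\ge0$ for every multiplier $M$.*

*Proof.* We have $0\le\phi(u^k)\le\langle g^k,u^k\rangle$. This settles $M=1$ and shows that $(\phi(u^k))$ is summable. Summing $\langle g^k,u^k-u^{k-j}\rangle\ge\phi(u^k)-\phi(u^{k-j})$ over $k$ and using Parseval's identity proves the inequality for $M=1-\lambda^j$, $j\in\mathbb Z$. With $\vartheta=\frac{t-h}{t+h}\in[0,1)$ we have the uniformly convergent expansion
$$
\frac1{t+s}=\frac1{t+h}\cdot\frac{1-\lambda}{1-\vartheta\lambda}=\frac{1-\vartheta}{t+h}\sum_{j\ge1}\vartheta^{j-1}(1-\lambda^j).
$$
Conjugation gives the corresponding expansion of $1/(t-s)$. ∎

The key step is to weight the primal block by a complex number $c$ and the dual block by $\bar c$. Because $\mathcal B$ is off-diagonal, its matched part still cancels. A suitable phase of $c$ then transfers the surplus of the first block to the second. We choose
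$$
c=1+\frac\Delta{\sigma+s},\qquad c_1=c,\qquad c_2=\bar c,
$$
and define
$$
\nu_1=\frac{\mu_1\xi^2+\kappa\sigma\Delta+\sigma^2\mu_1\mu_2/\kappa}D,\qquad\nu_2=\frac{\mu_2\xi^2+\kappa\sigma\alpha}D,\qquad\epsilon_0=\frac{\sigma\Delta(\kappa^2-\mu_1\mu_2)}\kappa>0 .
$$

**Lemma 4.3.** *There are multipliers $M_1,M_2$ with the following property. Let $j\in\{1,2\}$, let $u,v$ be vectors in a complex Hilbert space, and put*
$$
b=(\sigma-s)u-(\kappa-s)v,\qquad g=-(h+s)v-(\kappa+\mu_j-s)u. \tag{13}
$$
*Then, at every frequency,*
$$
-\operatorname{Re}[c_j\langle b,v\rangle]-\operatorname{Re}[M_j\langle g,u\rangle]\ge\nu_j\|v\|^2+\frac{h\Delta}D\|u\|^2. \tag{14}
$$
*Furthermore, for all real $t_1,t_2$,*
$$
\nu_1t_1^2+\nu_2t_2^2-2\rho|c|\,t_1t_2\ge\frac{\epsilon_0}{2D}(t_1^2+t_2^2). \tag{15}
$$

*Proof.* By (13), the left-hand side of (14) equals
$$
\operatorname{Re}[c_j(\kappa-s)]\,\|v\|^2+\operatorname{Re}[M_j(\kappa+\mu_j-s)]\,\|u\|^2+\operatorname{Re}[E_j\langle v,u\rangle], \tag{16}
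$$
where $E_j=M_j(h+s)-\bar c_j(\sigma+s)$. The definition of $c$ gives
$$
\operatorname{Re}[c_1(\kappa-s)]=\frac{(\kappa-\Delta)\xi^2+\kappa\sigma\alpha}D,\qquad\operatorname{Re}[c_2(\kappa-s)]=\nu_2. \tag{17}
$$

*The case $j=2$.* Take $M_2=1+\frac{\kappa+\mu_2}{h+s}=\frac{\alpha+s}{h+s}$. Then $E_2=0$ and
$$
\operatorname{Re}[M_2(\kappa+\mu_2-s)]=\frac{h(\kappa+\mu_2)(1+\mu_2)}{h^2+\xi^2}\ge\frac{h\Delta}D,
$$
which proves (14).

*The case $j=1$.* Take
$$
M_1=1+\frac{n_1}{h+s}+\frac{n_2}{\sigma-s}+\frac{n_3}{\sigma+s},
$$
$$
n_2=\frac{\sigma\Delta(2-\Gamma)}2,\qquad n_3=\frac{\sigma\Delta\Gamma}{2\kappa},\qquad n_1=2\mu_1+\Delta+n_2-n_3 .
$$
Since $n_3\le\Delta$, all three coefficients are positive. Put $R=\sigma^2\Delta\Gamma$. We compute the three coefficients of (16) in turn.

First, (17) and $\mu_1\mu_2=(\kappa-\Gamma)(\kappa+\Delta)$ give
$$
\operatorname{Re}[c_1(\kappa-s)]=\nu_1+(\Gamma-\Delta)+\frac R{\kappa D}. \tag{18}
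$$

Second, we have
$$
M_1(h+s)=h+s+2\mu_1+\Delta+\frac{2n_2}{\sigma-s}-\frac{2\kappa n_3}{\sigma+s},\qquad\bar c(\sigma+s)=\sigma+s-\Delta+\frac{2\sigma\Delta}{\sigma-s}.
$$
Subtracting yields
$$
E_1=-2(\Gamma-\Delta)-\sigma\Delta\Gamma\Big(\frac1{\sigma-s}+\frac1{\sigma+s}\Big)=-2(\Gamma-\Delta)-\frac{2R}D .
$$

Third, taking real parts term by term,
$$
\operatorname{Re}[M_1(\kappa+\mu_1-s)]=\Gamma-\Delta+\frac{n_1h(1+\mu_1)}{h^2+\xi^2}+\frac{n_3\sigma(1+\mu_1+2\kappa)-n_2\sigma(1-\mu_1)}D .
$$
Replacing $h^2+\xi^2$ by $D$ decreases this expression. After inserting the definition of $n_1$, the two numerators add up to
$$
h(1+\mu_1)(2\mu_1+\Delta)-2\Gamma n_2+2\kappa(2\sigma-\Gamma)n_3=h(1+\mu_1)(2\mu_1+\Delta)+2\kappa\sigma\Delta\Gamma .
$$
This is at least $h\Delta+\kappa R$, because $\sigma<2$.

Altogether, (16) is at least
$$
\nu_1\|v\|^2+\frac{h\Delta}D\|u\|^2+(\Gamma-\Delta)\|v-u\|^2+\frac R{\kappa D}\|v-\kappa u\|^2,
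$$
which proves (14).

*Proof of (15).* With $t=\mu_2/\kappa$ we can write
$$
D\nu_1=\mu_1(\xi^2+\alpha\sigma t)+\epsilon_0,\qquad D\nu_2=\mu_2(\xi^2+\alpha\sigma/t).
$$
Since $t=1+\Delta/\kappa\ge\alpha/\sigma\ge1$, we have $t+1/t\ge\alpha/\sigma+\sigma/\alpha$. Therefore
$$
(\xi^2+\alpha\sigma t)(\xi^2+\alpha\sigma/t)\ge(\xi^2+\alpha^2)(\xi^2+\sigma^2)=D^2|c|^2 .
$$
The matrix of the quadratic form in (15) thus has determinant $\nu_1\nu_2-\rho^2|c|^2\ge\epsilon_0\nu_2/D$. By (17) and (18) we have $0<\nu_1\le\nu_2$, so its trace lies in $(0,2\nu_2]$. Its smallest eigenvalue is at least the determinant divided by the trace, which gives (15). ∎

We now bound a square summable sequence by the amount by which it fails to be an orbit.

**Proposition 4.4.** *Under (11) and (12) there is a constant $K>1$ such that every $z\in\ell^2(\mathbb Z;X\times Y)$ satisfies $\|z\|_2\le K\|e\|_2$, where $e^k=z^{k+1}-Tz^k$.*

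*Proof.* For this proof, define the square summable sequences
$$
u^k=Jz^k,\qquad d^k=\frac{z^{k+1}-z^k}\theta,\qquad v=u+d,\qquad b=2u-z-v,\qquad r=b-\mathcal Bv,
$$
and $g_j=z_j-(1+\mu_j)u_j$. Then $r=-\theta^{-1}(I+\mathcal B)e$, so $\|r\|_2\le C\|e\|_2$. Also $\|v\|_2\le C\|z\|_2$.

The function $\phi_j=f_j-\frac{\mu_j}2\|\cdot\|^2$ is convex and nonnegative, vanishes at $0$, and satisfies $g_j^k\in\partial\phi_j(u_j^k)$. Moreover, $\tilde z=-(h+s)\tilde d$, so $\tilde u_j,\tilde v_j,\tilde b_j,\tilde g_j$ are related by (13). Integrating (14) and applying Lemma 4.2 gives
$$
\int\Big(\nu_1\|\tilde v_1\|^2+\nu_2\|\tilde v_2\|^2+\frac{h\Delta}D\|\tilde u\|^2\Big)\le-\int\operatorname{Re}\big[c\langle\tilde b_1,\tilde v_1\rangle+\bar c\langle\tilde b_2,\tilde v_2\rangle\big].
$$
Now $\tilde b_1=V^*\tilde v_2+\tilde r_1$ and $\tilde b_2=-A\tilde v_1+\tilde r_2$. The terms containing $A$ and $V$ combine to
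$$
\operatorname{Re}\big[-c\langle\tilde v_2,V\tilde v_1\rangle+\bar c\langle A\tilde v_1,\tilde v_2\rangle\big]=\operatorname{Re}\big[\bar c\langle(A-V)\tilde v_1,\tilde v_2\rangle\big]\le2\rho|c|\,\|\tilde v_1\|\|\tilde v_2\|.
$$
Using (15) and $|c|\le2$, we conclude that
$$
\int\frac1D\Big(h\Delta\|\tilde u\|^2+\frac{\epsilon_0}2\|\tilde v\|^2\Big)\le2\|r\|_2\|v\|_2 .
$$
Since $z=2u-(I+\mathcal B)v-r$ and $D\ge1$, it follows that
$$
\|d\|_2^2=\int\frac{\|\tilde z\|^2}{h^2+\xi^2}\le\frac{\sigma^2}{h^2}\int\frac{\|\tilde z\|^2}D\le C\big(\|e\|_2\|z\|_2+\|e\|_2^2\big).
$$
Finally, (9) gives $\|z^k\|\le C(\theta\|d^k\|+\|e^k\|)$. Hence $\|z\|_2^2\le C(\|e\|_2\|z\|_2+\|e\|_2^2)$, which implies the claim. ∎

### 4.3 The Exact Range

Proposition 4.4 applies only to sequences already known to be square summable. We remove this restriction by introducing the mismatch gradually, following the idea of [13].

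**Theorem 4.5.** *Let $\gamma_G,\gamma_{F^*},\delta,\tau,\theta>0$. The pair $(\tau,\theta)$ is admissible for $\mathcal P(\gamma_G,\gamma_{F^*},\delta)$ if and only if (3) and (5) hold. In that case, for every $L$ there are $K>0$ and $\chi\in(0,1)$ such that*
$$
\|z^k-\hat z\|\le K\chi^k\|z^0-\hat z\|
$$
*for all problems in the class with $\|A\|,\|V\|\le L$ and all starting points. In particular, $(x^k,y^k)$ converges linearly to the unique solution of (1).*

*Proof.* Necessity follows from Example 2.1, Theorem 3.2 and Example 3.3.

Conversely, assume (3) and (5). Then $\rho<\kappa<1$, so $T$ is well defined, and we normalize the problem. Put $\mu_1=\min\{\gamma_1,\rho\}$ and $\mu_2=\rho^2/\mu_1$. By (3) and (5),
$$
\mu_1\le\mu_2<\gamma_2,\qquad\mu_1+\mu_2=m\le2\kappa .
$$
If $\mu_2<\kappa$, then Lemma 4.1 and (9) give $W(Tz)\le(1-1/C)W(z)$, and the claim follows. If $\mu_2=\kappa$, then $\mu_1=\rho^2/\kappa<\kappa$, and a slight increase of $\mu_2$ yields (11) and (12). We may therefore assume (11) and (12).

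For $t\in[0,1]$, let $T_t$ be the iteration map with $V$ replaced by $A+t(V-A)$. All these problems are normalized, belong to the class and obey the bound $L$. Hence Proposition 4.4 holds for them with one constant $K$. The resolvent identity and $\|2Jz-z\|\le\|z\|$ give
$$
\|T_tz-T_{t'}z\|\le C_1|t-t'|\,\|z\|,\qquad C_1=\frac{2\theta\rho}{(1-\rho)^2}.
$$

Call $t$ *stable* if all orbits of $T_t$ are square summable. For $t=0$ the linear operator is skew, so (8) and (9) give $\|T_0z\|^2\le(1-1/C)\|z\|^2$. Thus $0$ is stable.

Let $t$ be stable and let $KC_1|t-t'|\le\frac12$. Take the first points $z^0,\dots,z^N$ of an orbit of $T_{t'}$. Extend them by zero for $k<0$ and by iterating $T_t$ for $k>N$. The resulting sequence $z$ is square summable. Its defects $e^k=z^{k+1}-T_tz^k$ satisfy $e^{-1}=z^0$ and $\|e^k\|\le C_1|t-t'|\|z^k\|$ for $0\le k<N$, and they vanish otherwise. Proposition 4.4 yields
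$$
\|z\|_2\le K\|z^0\|+\tfrac12\|z\|_2 .
$$
Hence $\sum_{k=0}^N\|z^k\|^2\le4K^2\|z^0\|^2$ for every $N$, and $t'$ is stable. After finitely many such steps we find that $t=1$ is stable.

Now take an orbit of $T$ and let $S_n=\sum_{k\ge n}\|z^k\|^2$. Applying Proposition 4.4 to the tail starting at $z^n$, extended by zero, gives $S_n\le K^2\|z^n\|^2=K^2(S_n-S_{n+1})$. Therefore
$$
\|z^n\|^2\le S_n\le K^2(1-K^{-2})^n\|z^0\|^2 .
$$
The statement on $(x^k,y^k)$ follows because $J$ is nonexpansive. ∎

## 5 Choice of Parameters

### 5.1 Step Sizes

A first consequence is a rule that does not require the value of $\|A-V\|$.

**Corollary 5.1.** *The pair $(\tau,\theta)$ is admissible for every $\delta$ satisfying (3) if and only if $\theta+\tau(\gamma_G+\gamma_{F^*})\le2$.*

*Proof.* Under (3) we have $\delta\le m<\gamma_G+\gamma_{F^*}$. Moreover, $m\to\gamma_G+\gamma_{F^*}$ as $\delta\uparrow2\sqrt{\gamma_G\gamma_{F^*}}$. Now apply Theorem 4.5. ∎

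**Example 5.2.** The tomography experiment of [2] has $\gamma_G=2$, $\gamma_{F^*}=0.1$, $\delta\approx0.2945$ and $\theta=\frac12$. Condition (4) permits step sizes up to about $2.28$, and Lemma 4.1 up to about $3.46$. The exact limit for this class is $(2-\theta)/m\approx4.73$.

Theorem 4.5 also covers the variant of (2) that uses a step size $\tau_1$ for $G$ and $V^*$ and a step size $\tau_2$ for $F^*$ and $A$. Dividing the primal variables by $\sqrt{\tau_1}$ and the dual variables by $\sqrt{\tau_2}$ gives (2) with $\tau=1$ on the class $\mathcal P(\tau_1\gamma_G,\tau_2\gamma_{F^*},\sqrt{\tau_1\tau_2}\,\delta)$.

### 5.2 Convergence Rates

For equal moduli we can quantify what the larger range gains. For admissible parameters, let $\chi(\tau,\theta)$ be the supremum of $\limsup_k\|z^k-\hat z\|^{1/k}$ over all starting points and all problems in the class with $\|A\|,\|V\|\le L$.

**Theorem 5.3.** *Let $\gamma_G=\gamma_{F^*}=\gamma$, let $\delta=2(1-\varepsilon)\gamma$ with $\varepsilon\in(0,1)$, and let $L\ge4\gamma$. Every admissible pair satisfies*
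$$
1-\chi(\tau,\theta)\le\frac{4\theta\varepsilon\tau\gamma}{4+\tau^2L^2}.
$$
*If $\theta+2\tau\gamma\le2$, then also*
$$
1-\chi(\tau,\theta)\ge\frac{\theta\varepsilon\tau\gamma}{2(1+\tau L)^2}.
$$

*Proof.* For the second bound, take $\mu_1=\mu_2=\rho$ in Lemma 4.1. Since $\kappa\ge\gamma$, both $\gamma-\rho$ and $\kappa-\rho$ are at least $\varepsilon\gamma$. With the first inequality of (9) we obtain
$$
W(Tz)\le W(z)-2\theta\varepsilon\gamma(\|u\|^2+\|d\|^2)\le\Big(1-\frac{\theta\varepsilon\gamma}{(1+L)^2}\Big)W(z).
$$
Taking square roots gives the bound.

For the first bound, let $X=\mathbb R$, $Y=\mathbb R^2$, $\beta=\sqrt{L^2-\rho^2}$ and
$$
A=(\rho,\beta)^T,\qquad V=(-\rho,\beta)^T,\qquad(a_1,a_2,a_3)=(\gamma,\gamma,\infty).
$$
For $\zeta=-1/t$ we have $H_\gamma(\zeta)=\frac{\gamma-t}{1-\gamma t}=:\eta(t)$. The vector $(1,\rho/\eta(t),\beta/\zeta)$ satisfies (10) if
$$
\Phi(t):=\eta(t)-\frac{\rho^2}{\eta(t)}-\beta^2t=0 .
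$$
Let $t_0=4\varepsilon\gamma/(4+L^2)$. Then $t_0<\gamma$ and $\gamma t_0\le\frac14$, so $\eta$ is positive and continuous on $[0,t_0]$. Clearly $\Phi(0)>0$. On this interval,
$$
\eta-\frac{\rho^2}\eta\le2(\eta-\rho),\qquad\eta-\gamma=\frac{t(\gamma^2-1)}{1-\gamma t}\le t(2\gamma^2-1).
$$
Since $\beta^2-4\gamma^2\ge L^2/2$, we get $\Phi(t_0)\le2\varepsilon\gamma-t_0(2+L^2/2)=0$. Hence $\Phi$ has a zero $t\in(0,t_0]$. By Lemma 3.1, $T$ has the eigenvalue $1-\theta t/(1+t)\ge1-\theta t_0$. ∎

Under the assumptions of Theorem 5.3, no admissible pair achieves $1-\chi>2\varepsilon\gamma/L$, while $\theta=1$ and $\tau=1/L$ achieve $1-\chi\ge\varepsilon\gamma/(8L)$. In contrast, (4) forces $\tau\gamma<\varepsilon/(1-\varepsilon)$ and hence $1-\chi\le2\varepsilon^2/(1-\varepsilon)$. For fixed $L/\gamma$ and $\varepsilon\to0$, the worst-case asymptotic number of iterations per digit is therefore at least of order $\varepsilon^{-2}$ within (4). Within the exact range, its optimal order is $\varepsilon^{-1}$.

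## 6 Conclusion

For strongly convex $G$ and $F^*$, we determined all constant parameters for which the primal-dual Douglas-Rachford method converges under every mismatch of a given size. The range remains nondegenerate up to the existence threshold of [2], and convergence is linear throughout it. Its boundary is set by a quadratic problem that combines a sign error with a small phase error.

The result is a worst-case statement, and Theorem 3.2 uses operators of large norm. When one modulus lies below $\delta/2$, we have not determined the exact range under a prescribed bound on $\|A\|$. Sharp rates for unequal moduli also remain open.
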